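\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\title[Mixing times of a Markov chain and its reversiblizations]{The possible mixing times of a Markov chain and its reversiblizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
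\maketitle

\begin{abstract}
Let $P$ be a finite Markov chain that holds with probability at least $3/4$. We determine which total variation mixing times can occur simultaneously for $P$, its additive and multiplicative reversiblizations, and its two Metropolis-Hastings reversiblizations. Entrywise domination forces some of these five times to be at most exponential in others. Up to the constant in the exponent there is no further constraint: all sufficiently large values obeying these bounds are attained, within a factor $1+o(1)$ and with cutoff, by a random walk on a symmetric group. In particular $P$ can be exponentially faster, or exponentially slower, than all four reversiblizations. We also construct Cayley digraphs on which simple random walk mixes in $3k$ steps while every symmetric random walk on the underlying graph needs more than $2^{k/2-2}$. In the positive direction, the mixing time of a random walk on a finite group $G$ is within a factor $O(\log\log|G|)$ of the first $t$ for which $P^tP^{*t}$ mixes in one step, and this order is optimal. Our examples have generating sets of unbounded size.

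\smallskip
\noindent\textbf{AMS 2020 subject classifications}: Primary 60J10; Secondary 60B15, 20M18

\noindent\textbf{Keywords}: non-reversible Markov chain; Metropolis-Hastings reversiblization; Peskun ordering; mixing time; random walks on groups
\end{abstract}

\tableofcontents

\section{Introduction}

Let $P$ be an irreducible Markov kernel on a finite set, with stationary distribution $\pi$ and time-reversal $P^*$. When $P\neq P^*$, its convergence is usually studied through a reversible substitute. \citet{Fill} used the additive reversiblization $A=(P+P^*)/2$ and the multiplicative reversiblization $PP^*$. \citet{Choi} studied the two Metropolis-Hastings (MH) kernels $M_1$ and $M_2$, whose off-diagonal entries are the minimum and the maximum of those of $P$ and $P^*$, and which enclose $P$ in the ordering of \citet{Peskun}. This paper asks what these four chains reveal about the total variation mixing time $\tm(P)$. Three lines of work bear on the question.

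The first is spectral. For lazy $P$, Fill's bound and the conductance argument of \citet{CLP} give
\begin{equation}\label{eq:classical}
\tm(P)\le C\,\tm(A)\log\frac1{\pi_{\min}},\qquad \tm(A)\le C\,\tm(P)^2\log\frac1{\pi_{\min}} .
\end{equation}
These inequalities underlie two familiar principles: giving up reversibility does no harm, and it gains at most a square root, as it does in the sampler of \citet{DHN}. \citet{Paulin} and \citet{Choi} refine Fill's method by reversiblizing powers of $P$. More recently \citet{Chatterjee}, \citet{Xu} and \citet{EL} have worked with the singular values of the generator. Turning such $L^2$ information into a worst-case total variation bound costs a factor $\log(1/\pi_{\min})$ in general.

The second concerns time-reversal. The winning streak chain mixes in bounded time while its reversal is slow; see \citet[Section 5.3.5]{LPW}. The two have the same reversiblization $A$, so the first logarithm in \eqref{eq:classical} cannot simply be deleted. This mechanism is unavailable for random walks on groups, where $P$ and $P^*$ are always equally far from stationarity.

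The third concerns sensitivity. \citet{DP} and \citet{HP} showed that bounded perturbations of a reversible chain can change its mixing time by an unbounded factor. \citet{HK} obtained a factor of order $\log\log\log|G|$ for quasi-isometric Cayley graphs of unbounded degree.

We show that both principles fail as badly as they can, even for random walks on groups. Our contributions are the following.
\begin{enumerate}
\item For chains that hold with probability at least $3/4$, we describe the joint range of the mixing times of $M_1$, $P$, $A$, $M_2$ and $PP^*$. Some elementary exponential inequalities always hold (Proposition \ref{prop:upper}). Up to the constant in the exponent, every sufficiently large solution of them is realized on a symmetric group (Theorem \ref{thm:range}). Thus the Peskun ordering passes to total variation only with an exponential loss, and non-reversibility can give an exponential speed-up.
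\item The speed-up does not come from a poor choice of reversiblization. On suitable Cayley digraphs, simple random walk is exponentially faster than \emph{every} symmetric random walk that uses the same edges (Theorem \ref{thm:cayley}).
\item On groups, reversiblizing powers does much better than the spectral theory suggests. The first $t$ for which $P^tP^{*t}$ mixes in one step determines $\tm(P)$ up to a factor of order $\log\log|G|$, in place of $\log|G|$, and this order is optimal (Theorem \ref{thm:loglog}).
\end{enumerate}

All the examples come from one construction. It turns a finite automaton into a random walk on a symmetric group, whose distance from stationarity is nearly the probability that the automaton can read a random word. Its algebraic basis is the observation of \citet{Olsh} that certain double cosets of large symmetric groups multiply like partial injections. The idea of making a shortcut depend on the statistics of the trajectory goes back to \citet{DP}. The upper bound in Theorem \ref{thm:loglog} adapts an inequality of Ruzsa from additive combinatorics.

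Section \ref{sec:prelim} fixes notation and Section \ref{sec:automata} gives the construction. The three contributions are proved in Sections \ref{sec:range}, \ref{sec:cayley} and \ref{sec:powers} respectively.

\section{Preliminaries}\label{sec:prelim}

State spaces are finite and have at least two points, except in Example \ref{ex:compact}. We write $\|\cdot\|$ for total variation distance, and $c,C$ for positive universal constants. For a Markov kernel $K$ with stationary distribution $\pi$, let
$$d_K(t):=\max_x\|K^t(x,\cdot)-\pi\|,\qquad \bar d_K(t):=\max_{x,y}\|K^t(x,\cdot)-K^t(y,\cdot)\|,$$
and let $\tm(K):=\inf\{t: d_K(t)\le 1/4\}$, which may be infinite. Recall that $d_K$ is non-increasing, that $d_K\le\bar d_K\le 2d_K$, and that $\bar d_K$ is submultiplicative \citep[Section 4.4]{LPW}.

\subsection{The reversiblizations}

Let $P^*(x,y):=\pi(y)P(y,x)/\pi(x)$ and $A:=(P+P^*)/2$.

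\begin{definition}[The MH kernels]
For $x\neq y$ put
$$M_1(x,y):=\min\{P(x,y),P^*(x,y)\},\qquad M_2(x,y):=\max\{P(x,y),P^*(x,y)\},$$
and choose the diagonal entries so that all rows sum to one.
\end{definition}

Thus $M_1$ is the Metropolis chain with proposal $P$ and target $\pi$, and $M_1+M_2=2A$. We call $P$ \emph{very lazy} if $P(x,x)\ge3/4$ for all $x$. In that case $M_2(x,x)\ge1/2$, so $M_2$ is a Markov kernel too.

\subsection{Random walks on groups}

The random walk on a finite group $G$ with step distribution $\mu$ has kernel $P(g,h)=\mu(g^{-1}h)$. The uniform distribution $U$ is stationary, and $d_P(t)=\|\mu^{*t}-U\|$. The kernel $P^*$ is the walk with step distribution $\check\mu(g):=\mu(g^{-1})$, so $d_{P^*}=d_P$. The walk is \emph{symmetric} if $\mu=\check\mu$. All four reversiblizations of a very lazy walk are symmetric walks on $G$.

We write $e$ for the identity. Permutations and partial maps act on the right, so $gh$ means $g$ followed by $h$.

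\section{Random walks defined by automata}\label{sec:automata}

Let $\Sigma$ be a finite alphabet, and let $\Sigma^\pm$ consist of its letters and their formal inverses. A word over $\Sigma^\pm$ is \emph{reduced} if it has no factor $ss^{-1}$ with $s\in\Sigma^\pm$. It is \emph{positive} if all its letters are in $\Sigma$.

\begin{definition}[Automaton]
An \emph{automaton} is a directed graph on a finite non-empty set $\Omega$, with edges labelled by $\Sigma$, in which each vertex has at most one outgoing and at most one incoming edge of each label. We read $s\in\Sigma$ by following an $s$-edge forwards, and $s^{-1}$ by following one backwards. A word \emph{survives} if it can be read from at least one vertex. The automaton is \emph{faithful} if every $s\in\Sigma^\pm$ is the only readable letter at some vertex.
\end{definition}

Each $s\in\Sigma^\pm$ defines a partial injection $\varphi_s$ of $\Omega$, and $\varphi_{s^{-1}}=\varphi_s^{-1}$. A word $s_1\cdots s_j$ survives if and only if $\varphi_{s_1}\cdots\varphi_{s_j}\neq0$, where $0$ is the map with empty domain. The empty word always survives.

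Let $N:=|\Omega|$, let $W$ be a set of size $w\ge N$ disjoint from $\Omega$, and put
$$G:=\Sym(\Omega\cup W),\qquad \eta:=N^2/w .$$
Let $H\cong\Sym(W)$ be the subgroup fixing $\Omega$ pointwise. For $g\in G$, let $[g]$ be the partial injection $x\mapsto xg$ with domain $\{x\in\Omega: xg\in\Omega\}$. For a partial injection $\varphi$ of $\Omega$, let $C_\varphi:=\{g:[g]=\varphi\}$ and let $u_\varphi$ be the uniform distribution on $C_\varphi$. Clearly $C_\varphi^{-1}=C_{\varphi^{-1}}$. If $j=N-|\dom\varphi|$, then
\begin{equation}\label{eq:size}
|C_\varphi|=w(w-1)\cdots(w-j+1)\cdot w!\,>0 .
\end{equation}
The next lemma is a quantitative form of the multiplication rule of \citet{Olsh}.

\begin{lemma}\label{lem:cosets}
For all partial injections $\varphi,\psi$ of $\Omega$,
$$\|u_\varphi*u_\psi-u_{\varphi\psi}\|\le\eta,\qquad \|U-u_0\|=U(G\setminus C_0)\le\eta .$$
\end{lemma}

\begin{proof}
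We first check that $C_\varphi$ is a single double coset of $H$. It is invariant under multiplication by $H$ on either side. Given $g,g'\in C_\varphi$, both map $\Omega\setminus\dom\varphi$ injectively into $W$, so there is $h\in H$ such that $gh$ and $g'$ agree on $\Omega$. Then $g'(gh)^{-1}\in H$, so $g'\in HgH$.

Consequently a probability measure $\nu$ that is invariant under $H$ on both sides is constant on each $C_\chi$, and $\|\nu-u_\chi\|=1-\nu(C_\chi)$. This applies to $U$ and to $u_\varphi*u_\psi$. For $U$, a union bound over $x\in\Omega$ gives $U(G\setminus C_0)\le N\cdot N/(N+w)\le\eta$.

Now let $g\sim u_\varphi$ and $g'\sim u_\psi$ be independent. We have $[gg']=\varphi\psi$ unless some $x\in\Omega\setminus\dom\varphi$ satisfies $xgg'\in\Omega$. For such $x$, the point $xg$ is uniform on $W$ and independent of $g'$, and $g'$ sends at most $N$ points into $\Omega$. So the exceptional event has probability at most $N\cdot N/w$.
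\end{proof}

For $s\in\Sigma^\pm$ write $C_s:=C_{\varphi_s}$ and $u_s:=u_{\varphi_s}$. For a word $v=s_1\cdots s_j$ let $u_v:=u_{s_1}*\cdots*u_{s_j}$, with $u_v:=\delta_e$ if $v$ is empty.

\begin{proposition}\label{prop:real}
\leavevmode
\begin{enumerate}[label={\upshape(\roman*)}]
\item If $s_1\cdots s_j$ survives and $g_i\in C_{s_i}$ for each $i$, then $g_1\cdots g_j\notin C_0$.
\item If $V$ is a random word with at most $k$ letters, where $k\ge1$, then
$$\Big|\,\|\mathbb{E}u_V-U\|-\PP(V\text{ survives})\Big|\le k\eta .$$
\item Suppose that the automaton is faithful, and that $P$ is very lazy with step distribution $p_0\delta_e+\sum_{s\in\Sigma^\pm}p_su_s$. Then $M_1$, $A$ and $M_2$ have step distributions of the same form, with $p_s$ replaced by the minimum, the mean and the maximum of $p_s$ and $p_{s^{-1}}$ respectively.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) A vertex from which the word can be read is sent into $\Omega$ by $g_1\cdots g_j$.

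(ii) For non-empty $v=s_1\cdots s_j$ put $u'_v:=u_{\varphi_{s_1}\cdots\varphi_{s_j}}$, and put $u'_v:=\delta_e$ for empty $v$. Convolution contracts total variation, so Lemma \ref{lem:cosets} and induction give $\|u_v-u'_v\|\le(k-1)\eta$ for words of length at most $k$. If $v$ survives then $u_v'(C_0)=0$, and otherwise $u'_v=u_0$. Hence $\|\mathbb{E}u'_V-u_0\|=\PP(V\text{ survives})$. Finally $\|u_0-U\|\le\eta$.

(iii) By faithfulness the maps $\varphi_s$, $s\in\Sigma^\pm$, are distinct. In particular $\varphi_s\ne\varphi_s^{-1}$, so none is the identity. Thus the sets $C_s$ are disjoint and do not contain $e$. On $C_s$ the step distributions of $P$ and $P^*$ are constant, with total masses $p_s$ and $p_{s^{-1}}$.
\end{proof}

We think of each step of these walks as \emph{emitting} a letter, or emitting nothing if the step is a holding step. A step of $PP^*$ is a step of $P$ followed by an independent step of $P^*$, so it emits at most two letters. For each of the five walks, the law after $t$ steps is $\mathbb{E}u_V$, where $V$ is the word emitted so far.

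\section{Peskun ordering and mixing time}\label{sec:range}

\subsection{Main results}

Let $\mathcal K:=\{M_1,P,A,M_2,PP^*\}$, regarded as a set of five labels. We assign them levels
$$\lev(M_1):=0,\qquad \lev(P):=1,\qquad \lev(A)=\lev(M_2)=\lev(PP^*):=2 .$$
The first result is elementary.

\begin{proposition}\label{prop:upper}
Let $P$ be a very lazy irreducible kernel on a finite set. If $K,K'\in\mathcal K$ and $\lev(K')\le\lev(K)$, then
$$\tm(K)\le 2^{7\,\tm(K')}.$$
\end{proposition}

Our main theorem says that nothing more is true, even on groups.

\begin{theorem}[Joint range of the five mixing times]\label{thm:range}
There is a universal constant $c>0$ such that, for each $\varepsilon\in(0,1/4]$, the following holds for some $T_0=T_0(\varepsilon)$. Let $(T_K)_{K\in\mathcal K}$ be integers, all at least $T_0$, such that
\begin{equation}\label{eq:constraint}
T_K\le e^{cT_{K'}}\qquad\text{whenever }\lev(K')\le\lev(K).
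\end{equation}
Then there is a very lazy random walk $P$ on a symmetric group such that, for every $K\in\mathcal K$,
$$d_K\big(\lfloor(1-\varepsilon)T_K\rfloor\big)\ge1-\varepsilon,\qquad d_K\big(\lceil(1+\varepsilon)T_K\rceil\big)\le\varepsilon .$$
\end{theorem}

In particular all five chains are irreducible. The following cases are obtained by choosing the $T_K$ accordingly.

\begin{corollary}\label{cor:cases}
Each of the following occurs, as $T\to\infty$, for a sequence of very lazy random walks on symmetric groups.
\begin{enumerate}[label={\upshape(\roman*)}]
\item $\tm(P)\sim T$, and all four reversiblizations have mixing time $\sim e^{cT}$.
\item $\tm(P)\sim e^{cT}$, and all four reversiblizations have mixing time $\sim T$.
\item $\tm(P)\to\infty$, and the mixing times of $A$, $M_2$ and $PP^*$ stay bounded.
\item $\tm(A)\sim T$ and $\tm(M_2)\sim e^{cT}$.
\end{enumerate}
\end{corollary}

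\begin{rk}
Part (i) shows that $\tm(A)$ is not bounded by any polynomial in $\tm(P)=\tm(P^*)$. Part (ii) shows that a Metropolis correction can accelerate a proposal exponentially, although the proposal already has the right stationary distribution and the correction only suppresses moves.
\end{rk}

\begin{rk}
In (iv), $A$ and $M_2$ are symmetric walks whose transition probabilities agree within a factor of two. So the sensitivity of mixing times on weighted Cayley graphs can be exponential, and by the proof of Proposition \ref{prop:upper} it cannot be worse for lazy walks. The examples of \citet{HK} have a smaller gap, but they are unweighted and generated by transpositions.
\end{rk}

\subsection{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
All inequalities between kernels in this proof are entrywise. We claim that
\begin{equation}\label{eq:dom}
K^2\ge K'/16 .
\end{equation}
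Since $2A=P+P^*=M_1+M_2$ and $A(x,x)\ge3/4$, we have $A^2\ge\frac34A\ge K'/4$ for $K'\in\{M_1,P,A,M_2\}$. Also $A^2\ge PP^*/4$. Next, $M_2\ge A/2$ because $M_2(x,x)\ge1/2$, and $PP^*\ge\frac34\max\{P,P^*\}\ge\frac34A$. So every $K$ of level $2$ satisfies $K^2\ge A^2/4\ge K'/16$. The remaining cases follow from $P\ge\frac34M_1$ and from $K^2\ge\frac34K$ for $K\in\{M_1,P\}$.

Suppose that $t:=\tm(K')$ is finite. Any two rows of $K'^t$ have overlap at least $1/2$, so \eqref{eq:dom} gives $\bar d_K(2t)\le1-16^{-t}/2$. Therefore $\bar d_K(6t\cdot16^t)\le e^{-3/2}<1/4$, and $6t\cdot16^t\le2^{7t}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range}]
The five chains will emit words with five different statistics. For each $K$, the automaton will refuse the words of a prescribed length that have the statistics of $K$.

\emph{Step 1: the emitted words.} Let $\Sigma:=\{a_i,b_i:1\le i\le m\}$, with $m$ to be chosen. The \emph{type} of a letter is obtained by erasing its index, so there are four types $a,a^{-1},b,b^{-1}$. For a faithful automaton to be chosen, let $P$ have step distribution
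$$\mu:=\frac34\,\delta_e+\frac1{16m}\sum_{i=1}^m\big(u_{a_i}+u_{a_i^{-1}}+2u_{b_i}\big).$$
Let $Z^K$ be the infinite sequence of types emitted by $K$. By Proposition \ref{prop:real}(iii), its law depends neither on $m$ nor on the automaton. Given the types, the indices are independent and uniform.

Let $r_K$ be the mean number of letters emitted in one step. For a word $z$ of $\ell$ types, put
$$\theta(z):=\frac1\ell\,\#\big\{j<\ell:\ z_j=z_{j+1}\in\{b,b^{-1}\}\big\},$$
and let $\lev(z)\in\{0,1,2\}$ be the number of the two types $b,b^{-1}$ that occur in $z$. Let $\theta_K$ be the almost sure limit of $\theta$ along the prefixes of $Z^K$. We have the following values.
\begin{center}
\begin{tabular}{cccc}
\toprule
$K$ & $16\times$ probability of emitting $(a,a^{-1},b,b^{-1})$ & $r_K$ & $\theta_K$\\
\midrule
$M_1$ & $(1,1,0,0)$ & $1/8$ & $0$\\
$P$ & $(1,1,2,0)$ & $1/4$ & $1/4$\\
$A$ & $(1,1,1,1)$ & $1/4$ & $1/8$\\
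$M_2$ & $(1,1,2,2)$ & $3/8$ & $2/9$\\
$PP^*$ & $(1,1,2,0)$, then $(1,1,0,2)$ & $1/2$ & $3/28$\\
\bottomrule
\end{tabular}
\end{center}
In the first four rows $Z^K$ is i.i.d. For $PP^*$, record with each letter whether it came from a step of $P$ or of $P^*$. This record is a two-state Markov chain, which switches with probability $\frac14/(1-\frac9{16})=\frac47$, and given the record the types are independent. Hence $\theta_{PP^*}=\frac37\cdot\frac14$.

In each case the consecutive pairs of $Z^K$ are a function of a finite irreducible Markov chain. Empirical frequencies of such a chain obey exponential large deviation bounds, uniformly in the initial state \citep[Section 3.1]{DZ}. So there are universal $c_0,C_0>0$ such that the factor $z$ of $Z^K$ of any given length $\ell$, at any given position, satisfies
\begin{equation}\label{eq:conc}
\PP\big(|\theta(z)-\theta_K|>\tfrac1{120}\ \text{ or }\ \lev(z)\neq\lev(K)\big)\le C_0e^{-c_0\ell}.
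\end{equation}
Moreover $\lev(z)\le\lev(K)$ always. We take $c:=c_0/16$.

\emph{Step 2: the automaton.} Let $\ell_K:=\lceil r_KT_K\rceil$, which is at least $2$ if $T_0$ is large, and let
$$F_K:=\big\{z\text{ of length }\ell_K:\ |\theta(z)-\theta_K|\le\tfrac1{120},\ \lev(z)=\lev(K)\big\}.$$
Call a word over $\Sigma^\pm$ \emph{admissible} if its sequence of types has no factor in $\bigcup_KF_K$. Both $\theta$ and $\lev$ are unchanged when a word is replaced by its inverse. Hence factors and inverses of admissible words are admissible.

Put $L:=4\max_KT_K$ and $m:=L^2$. For each admissible reduced word $v$ of length between $1$ and $L$, take a path that reads $v$ from one end to the other. Let the automaton be the disjoint union of these paths. It is an automaton because the words are reduced, and it is faithful because single letters are admissible.

A reduced word can only be read without backtracking. So it can be read on the path of $v$ if and only if it is a factor of $v$ or of $v^{-1}$. It follows that a reduced word of length at most $L$ survives if and only if it is admissible.

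Take $w:=L^2N^2$. In $t\le2T_K$ steps, $K$ emits a word $V_t$ with at most $L$ letters. This word is reduced except with probability at most $L/m$. By Proposition \ref{prop:real}(ii),
\begin{equation}\label{eq:adm}
\big|d_K(t)-\PP(V_t\text{ is admissible})\big|\le 2/L\qquad(t\le2T_K).
\end{equation}

\emph{Step 3: the two times.} Below, $o(1)$ refers to $T_0\to\infty$ with $\varepsilon$ fixed, uniformly in the $T_K$. The length of $V_t$ is a sum of $t$ i.i.d.\ bounded variables with mean $r_K$.

Let $t=\lceil(1+\varepsilon)T_K\rceil$. With probability $1-o(1)$, the word $V_t$ has at least $\ell_K$ letters and, by \eqref{eq:conc}, its first $\ell_K$ types form a word of $F_K$. By \eqref{eq:adm}, $d_K(t)=o(1)$.

Let $t=\lfloor(1-\varepsilon)T_K\rfloor$. With probability $1-o(1)$, the word $V_t$ has fewer than $\ell_K$ letters, and then it has no factor in $F_K$. Consider $K'\neq K$. If $\lev(K')>\lev(K)$, no factor of $Z^K$ lies in $F_{K'}$. Otherwise we use that $|\theta_K-\theta_{K'}|\ge\frac1{56}>\frac2{120}$. By \eqref{eq:conc} and \eqref{eq:constraint}, the factor of $Z^K$ of length $\ell_{K'}$ at a given position lies in $F_{K'}$ with probability at most
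$$C_0e^{-c_0T_{K'}/8}=C_0e^{-2cT_{K'}}\le C_0T_K^{-2}.$$
Summing over the first $\ell_K\le T_K$ positions and over $K'$ gives at most $4C_0/T_K$. So $V_t$ is admissible with probability $1-o(1)$, and $d_K(t)=1-o(1)$ by \eqref{eq:adm}.
\end{proof}

\begin{rk}
The groups are very large, as \eqref{eq:classical} requires. The construction gives $\log\log|G|=O(L\log L)$.
\end{rk}

\section{Exponential speed-up over every symmetric walk}\label{sec:cayley}

There are many other ways of combining $P(x,y)$ and $P^*(x,y)$ into a reversible kernel; see \citet{CW}. The next theorem excludes at once all those that produce a symmetric walk on the same edges.

\begin{theorem}\label{thm:cayley}
For every sufficiently large $k$ there are a symmetric group $G$ and a set $S\subset G$ with the following properties.
\begin{enumerate}[label={\upshape(\roman*)}]
\item The random walk with steps uniform on $S$ has mixing time at most $3k$.
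\item Every symmetric random walk with steps in $S\cup S^{-1}\cup\{e\}$ has mixing time greater than $2^{k/2-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Sigma:=\{a,b\}$, and let $\mathbb T$ be the Cayley tree of the free group on $\Sigma$, with edges directed from $y$ to $ya$ and to $yb$. The \emph{syllables} of a reduced word are its maximal factors of the form $a^j$ or $b^j$, with $j\neq0$. Call a subtree of $\mathbb T$ \emph{good} if it contains no directed path whose label has $k$ or more syllables.

Put $L:=\lfloor2^{k/2-2}\rfloor$. Let the automaton be the disjoint union of all good subtrees that contain the identity and have at most $L$ edges. It is faithful, since single edges are good. Take $w:=100kN^2$ and $S:=C_a\cup C_b$.

A word traces a subtree of $\mathbb T$ starting from the identity. It can be read in a component of the automaton exactly when a translate of this subtree is contained in that component; this is the description of free inverse monoids due to \citet{Munn}. We use two consequences. A positive word with at least $k$ syllables does not survive. A word of length at most $L$ that traces a good subtree does survive.

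(i) The automaton is unchanged when $a$ and $b$ are exchanged, so $|C_a|=|C_b|$ by \eqref{eq:size}. The uniform distribution on $S$ is therefore $(u_a+u_b)/2$. In $3k$ steps the walk emits a uniform positive word, which has $1+\mathrm{Bin}(3k-1,\frac12)$ syllables. By Proposition \ref{prop:real}(ii), the distance from stationarity is then at most
$$\PP\big(\mathrm{Bin}(3k-1,\tfrac12)<k-1\big)+\tfrac3{100},$$
which is below $1/4$ for large $k$.

(ii) Let $\nu$ be a symmetric distribution on $S\cup S^{-1}\cup\{e\}$. We do not assume that it is constant on the sets $C_s$. A step in $C_s$ emits $s$, and $s$ and $s^{-1}$ are equally likely to be emitted. Let $Y_t$ be the product in the free group of the letters emitted up to time $t$. Then $(Y_t)$ is a random walk on $\mathbb T$, and its probability of crossing an incident edge depends on the label of that edge but not on its direction.

For $i\ge1$, consider the map of $\mathbb T$ that inverts the $i$th syllable of every reduced word having at least $i$ syllables. It fixes the identity. It also preserves adjacency and edge labels, since neighbouring reduced words differ by one unit in the exponent of a last syllable, where we allow the exponent zero. So it preserves the law of $Y_t$. Hence, given the letters and the absolute exponents of the syllables of $Y_t$, their signs are independent and uniform. In particular
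$$\PP\big(Y_t\text{ has at least $k$ syllables, all of the same sign}\big)\le2^{1-k}.$$

The subtree traced by time $L$ has vertex set $\{Y_0,\dots,Y_L\}$. If it is not good, then for some $0\le i<j\le L$ the element $Y_i^{-1}Y_j$ has at least $k$ syllables, all of the same sign. This element has the law of $Y_{j-i}$. So the subtree fails to be good with probability at most $L(L+1)2^{-k}\le1/8$.

By Proposition \ref{prop:real}(i), $\nu^{*L}(G\setminus C_0)\ge7/8$. On the other hand $U(G\setminus C_0)\le\eta\le1/100$. Thus the mixing time is at least $L+1$.
\end{proof}

\section{Multiplicative reversiblization of powers}\label{sec:powers}

\subsection{Main results}

The preceding results concern reversiblizations of a single step. The pseudo-spectral gap of \citet{Paulin} uses the multiplicative reversiblizations of all powers. We consider its total variation analogue.

\begin{definition}
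For a random walk $P$ with step distribution $\mu$ on a finite group, let
$$t_\times(P):=\inf\big\{t:\ \|\mu^{*t}*\check\mu^{*t}-U\|\le1/4\big\}.$$
This is the first $t$ for which $P^tP^{*t}$ mixes in one step.
\end{definition}

\begin{theorem}\label{thm:loglog}
\leavevmode
\begin{enumerate}[label={\upshape(\roman*)}]
\item Every random walk $P$ on a finite group $G$ with $|G|\ge16$ satisfies
$$t_\times(P)\le\tm(P)\le C\,t_\times(P)\log\log|G| .$$
\item There are very lazy random walks on arbitrarily large symmetric groups $G$ for which $t_\times(P)$, $\tm(A)$, $\tm(M_2)$ and $\tm(PP^*)$ are at most $C$, while $\tm(P)\ge c\log\log|G|$.
\end{enumerate}
\end{theorem}

If $P$ commutes with $P^*$, then $P^tP^{*t}=(PP^*)^t$ and so $t_\times(P)=\tm(PP^*)$. This gives an exponential improvement of the factor $\log|G|$ in Fill's bound.

\begin{corollary}\label{cor:normal}
Let $P$ be a random walk on a finite group $G$ with $|G|\ge16$, and suppose that $PP^*=P^*P$. This holds if $G$ is abelian or if $\mu$ is constant on conjugacy classes. Then
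$$\tm(PP^*)\le\tm(P)\le C\,\tm(PP^*)\log\log|G| .$$
\end{corollary}

\subsection{Proofs}

Inequality \eqref{eq:ruzsa} below is the entropy form of Ruzsa's triangle inequality; see \citet{Ruzsa09} and \citet{Tao}. Its iteration parallels the lower bound on the size of $k$-fold sumsets of a difference cover in \citet{Ruzsa16}. A conditioning step lets us start from a hypothesis in total variation.

\begin{proof}[Proof of Theorem \ref{thm:loglog}(i)]
The first inequality holds because convolution contracts total variation. For the second we may assume that $t_\times(P)$ is finite. Replacing $\mu$ by $\mu^{*t_\times(P)}$, we may then assume that $\rho:=\mu*\check\mu$ satisfies $\|\rho-U\|\le1/4$.

Let $\mathsf H$ denote Shannon entropy, with natural logarithms. Let $D:=\log|G|-\mathsf H$ be the relative entropy with respect to $U$. Suppose that $Z$ is independent of a pair $(X,Y)$ of $G$-valued variables, which may depend on each other. The pair $(XZ,YZ)$ is in bijection with $(XY^{-1},YZ)$, so
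$$\mathsf H(XZ)+\mathsf H(YZ)\ge\mathsf H(XY^{-1})+\mathsf H(YZ\mid XY^{-1})\ge\mathsf H(XY^{-1})+\mathsf H(Z).$$
In the last step we used $\mathsf H(YZ\mid XY^{-1})\ge\mathsf H(YZ\mid X,Y)=\mathsf H(Z)$. Equivalently,
\begin{equation}\label{eq:ruzsa}
D(XZ)+D(YZ)\le D(Z)+D(XY^{-1}).
\end{equation}

Now take $X,Y$ independent with law $\mu$. Using extra randomness, define an event $E$ by
$$\PP(E\mid X,Y)=\min\big\{1,\ U(XY^{-1})/\rho(XY^{-1})\big\}.$$
Then $p:=\PP(E)=1-\|\rho-U\|\ge3/4$. Given $E$, the law of $XY^{-1}$ is at most $U/p$, so its relative entropy is at most $\kappa:=\log(4/3)$.

Let $Z$ have an arbitrary law $\nu$ and be independent of $(X,Y,E)$. Conditionally on $E$, inequality \eqref{eq:ruzsa} bounds $D(XZ)+D(YZ)$ by $D(\nu)+\kappa$. Conditionally on $E^c$, each of the two terms is at most $D(\nu)$. Unconditionally, $XZ$ and $YZ$ both have law $\mu*\nu$. By convexity of $D$,
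$$2D(\mu*\nu)\le p\big(D(\nu)+\kappa\big)+2(1-p)D(\nu).$$
That is, $D(\mu*\nu)-\kappa\le(1-p/2)(D(\nu)-\kappa)$. Iterating from $\nu=\delta_e$ gives
$$D(\mu^{*j})\le\kappa+(5/8)^j\log|G| .$$
For $j:=\lceil\log(32\log|G|)/\log(8/5)\rceil$ the right side is at most $\kappa+1/32<0.32$. Pinsker's inequality gives $d_P(j)\le0.4$, so $d_P(7j)\le\bar d_P(j)^7\le0.8^7<1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loglog}(ii)]
Let $|\Sigma|=8$ and $L\ge1$. Let the automaton consist of one directed path for each positive word of length $L$. It is faithful, and $N=(L+1)8^L$. Let $P$ have step distribution
$$\mu:=\frac34\,\delta_e+\frac1{32}\sum_{s\in\Sigma}u_s .$$
No vertex has two incoming edges. So a word does not survive if it has a factor $s\,s'^{-1}$ with distinct $s,s'\in\Sigma$. Call such a factor \emph{fatal}.

For each of $A$, $M_2$ and $PP^*$, two consecutive steps emit a fatal factor with probability bounded below by a universal constant. The word emitted by $P^tP^{*t}$ is a positive word followed by the inverse of an independent positive word. It has a fatal factor at the junction with probability at least $7/8-2(3/4)^t$. So there is a universal $t_0$ such that $A^{t_0}$, $M_2^{t_0}$, $(PP^*)^{t_0}$ and $P^{t_0}P^{*t_0}$ each emit a fatal factor with probability at least $5/6$. These words have at most $2t_0$ letters.

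Take $w:=24\,t_0\,2^LN^2$, so that $2t_0\eta=2^{-L}/12$. By Proposition \ref{prop:real}(ii), the four times in the statement are at most $t_0$.

On the other hand, every positive word of length at most $L$ survives. By Proposition \ref{prop:real}(i), $\mu^{*L}(C_0)=0$, so $d_P(L)\ge1-\eta$ and $\tm(P)>L$. Since $N+w\le C^L$, we have $\log\log|G|\le CL$.
\end{proof}

\subsection{An example on a general state space}

On infinite state spaces the gap becomes qualitative.

\begin{example}[Uniformly ergodic reversiblizations of a walk that never mixes]\label{ex:compact}
Let $G_L$, $L\ge1$, be the groups of the last proof. Let $\pi$ be the Haar measure of the compact metrizable group $\prod_LG_L$. Define a random walk $P$ on this group as follows. With probability $3/4$ it holds. Otherwise it chooses one letter $s\in\Sigma$ uniformly, and moves in each coordinate by an independent sample of the corresponding measure $u_s$.

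Fix an emitted word with at most $2t_0$ letters and a fatal factor. Given this word the coordinates are independent, and by Proposition \ref{prop:real}(ii) the $L$th is within $2^{-L}/12$ of uniform. Their joint law is therefore within $1/12$ of $\pi$. So $A$ and $PP^*$ are within $1/6+1/12=1/4$ of $\pi$ after $t_0$ steps, from every starting point. Hence both are uniformly ergodic.

Now start $P$ at the identity. At time $t$, the $L$th coordinate lies outside $C_0$ for every $L\ge t$. Under $\pi$ this happens for only finitely many $L$, by Lemma \ref{lem:cosets} and the Borel-Cantelli lemma. By translation invariance, $P^t(x,\cdot)$ is singular with respect to $\pi$ for all $t$ and all $x$.
\end{example}

\begin{rk}
We leave three questions open.
\begin{enumerate}
\item Do gaps like those of Corollary \ref{cor:cases} occur for generating sets of bounded size, within the limits set by \eqref{eq:classical}?
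\item Does $\tm(P)\le C\,\tm(A)\log\log|G|$ hold for all lazy walks on finite groups? By Theorem \ref{thm:loglog}(ii), no smaller order is possible.
\item Is an unbounded factor needed in Corollary \ref{cor:normal} for abelian groups? This would be a version for measures of the theorem of \citet{Haight} on sets with many differences and few $k$-fold sums.
\end{enumerate}
\end{rk}

\end{document}
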